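# Exchanging Knowledge Bases with Existential Rules in the Target

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal UCQ-solution is a knowledge base over a target signature that gives the same certain answers as a source knowledge base together with a mapping. We study whether such a solution exists when the source is consistent with the mapping and the target may use labeled nulls and rules of unbounded size, but no auxiliary symbols. For targets in ELHI, and for targets with frontier-guarded existential rules, the problem is decidable: it is ExpTime-complete for sources and mappings in OWL 2 QL, and 2ExpTime-complete for sources and mappings in ELHI. The latter bound also holds for query-preserving forgetting in ELHI knowledge bases, with nulls allowed in the result. For targets with arbitrary existential rules, the problem is undecidable already for OWL 2 QL sources and mappings.

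## 1 Introduction

Knowledge base exchange asks how to translate both the facts and the implicit knowledge of a source into the vocabulary of a target. Arenas, Pérez and Reutter [APR13] introduced it for knowledge bases (KBs) made of facts and existential rules. Arenas, Botoeva, Calvanese and Ryzhikov [ABCR13] developed it for OWL 2 QL. When the target is accessed through unions of conjunctive queries (UCQs), the desired translation is a *universal UCQ-solution*: a finite target KB with exactly the right certain answers. The same object arises in *forgetting*, where symbols are removed from a KB without changing the answers over the remaining ones.

The paper [ABCR13] closes by asking how to compute such solutions and when they are guaranteed to exist. The *membership* problem, of checking a given candidate, has since been solved for Horn description logics [BKRWZ16]. We address *non-emptiness*, the question whether any solution exists, for target languages with axioms of unbounded size. Three things make this difficult. Neither the TBox nor the ABox of a solution has an evident size bound. The axioms of a solution need not follow from the source. And query equivalence only provides homomorphisms between finite parts of the canonical models.

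We assume throughout that the source is consistent with the mapping, that target ABoxes may contain nulls, that the target has no auxiliary symbols, and that rules contain neither constants nor equality. We prove that non-emptiness is decidable for ELHI targets and for frontier-guarded targets. It is ExpTime-complete for OWL 2 QL sources and mappings, and 2ExpTime-complete for ELHI ones. If the target may use arbitrary existential rules, as in the KBs of [APR13], the problem is undecidable even for OWL 2 QL sources and mappings.

Section 2 fixes notation and Section 3 defines the problem. Section 4 summarizes the results and relates them to earlier work. Section 5 treats frontier-guarded targets, Section 6 treats unrestricted ones, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

A *signature* is a finite set of concept and role names, and a *role* is a role name or its inverse. A *structure* is an interpretation in which constants, if present, denote themselves. We write $t(d)$ for the set of concept names holding at $d$, and $r(d,e)$ for the set of roles holding from $d$ to $e$. Elements are *neighbors* if $r(d,e)\neq\emptyset$. Distances, components and trees refer to this graph, so an edge may carry several roles. The ball of radius $m$ around $d$ is $B_m(d)$, and $T^{\le m}$ is the part of a rooted tree $T$ up to depth $m$.

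Homomorphisms fix constants. We write $I\to J$ if there is one, and $(I,d)\to(J,e)$ if there is one sending $d$ to $e$. We omit $d$ when it is the root of a tree or the center of a ball. We write $I\to_f J$ if every finite part of $I$ maps to $J$, and $I\equiv_f J$ if this holds in both directions. By König's lemma, a countable connected pointed structure maps to a locally finite pointed structure as soon as all its finite pointed parts do.

### 2.1 Rules and certain answers

An *(existential) rule* has the form $\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$. Its body $\varphi$ and head $\psi$ are conjunctions of atoms without constants or equality, and the shared variables $\bar x$ are its *frontier*.

- A rule is *frontier-guarded* if some body atom contains the frontier [BLMS11].
- It is a *tree rule* if body and head are trees that share only their root. These are the ELI concept inclusions with role conjunction.
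- An *ELHI TBox* consists of role inclusions and of tree rules with one role per edge.

We leave out inclusions $\top\sqsubseteq C$, which can be simulated on the elements that occur in facts. Disjointness axioms do not affect the certain answers of a consistent KB, so we delete them. OWL 2 QL, that is DL-Lite$_{\mathcal R}$, is then a fragment of ELHI.

A KB $\langle\mathcal T,\mathcal A\rangle$ consists of a finite set of rules and a finite set of facts. Target ABoxes may contain labeled nulls, which are read existentially. Queries may be Boolean and may mention constants. The fair oblivious *chase* of a KB is a countable model that maps into every model. Hence two KBs have the same certain answers to UCQs over $\Sigma$ iff the $\Sigma$-reducts of their chases are related by $\equiv_f$.

### 2.2 Presentations

A *presentation* $\mathcal G$ consists of a finite structure on constants, a finite set $Q$ of states, a list of root states, and a set $\mathrm{succ}(\cdot)\subseteq Q$ for each state and constant. Each state $s$ has a set $t(s)$ of concept names and a set $r(s)$ of roles, which is nonempty if $s$ is a successor.

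The tree $T_s$ has a root with state $s$ and concept names $t(s)$. For each $s'\in\mathrm{succ}(s)$, a copy of $T_{s'}$ is attached to the root by an edge with roles $r(s')$. Attaching trees to the constants in the same way gives a structure $U_0$. The presentation describes the disjoint union of $U_0$ and the trees of the root states. We assume that every state occurs in it.

**Fact 2.1** ([BKRWZ16]).

(a) *Given a consistent KB and a signature $\Sigma$, one can compute a presentation of a structure homomorphically equivalent to the $\Sigma$-reduct of the chase. This takes polynomial time for OWL 2 QL and exponential time for ELHI.*

(b) *Given $\Sigma$ and two consistent KBs whose chases have $\Sigma$-reducts $U^1,U^2$, deciding $U^2\to_f U^1$ is ExpTime-hard for OWL 2 QL and 2ExpTime-hard for ELHI.*

For (a), take their generating structure, delete the symbols outside $\Sigma$, cut the edges left without roles, and make every reachable state a root. Part (b) is their lower bound for $\Sigma$-query entailment. Its second half is stated for Horn-ALCI, which normalizes into ELHI.

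## 3 Exchanging Knowledge Bases with Rules

A mapping $\mathcal M=(\Sigma_1,\Sigma_2,\mathcal T_{12})$ consists of two disjoint signatures and inclusions from $\Sigma_1$ to $\Sigma_2$. Let $\langle\mathcal T_1,\mathcal A_1\rangle$ be a KB over $\Sigma_1$ such that $\mathcal K=\langle\mathcal T_1\cup\mathcal T_{12},\mathcal A_1\rangle$ is consistent. Following [ABCR13], a KB over $\Sigma_2$ is a *universal UCQ-solution*, or simply a *solution*, if it has the same certain answers as $\mathcal K$ for every UCQ over $\Sigma_2$. The *non-emptiness problem* for a target language asks, given the source and the mapping, whether there is a solution with its TBox in that language.

From now on, $\mathcal G$ is the presentation that Fact 2.1 gives for $\mathcal K$ and $\Sigma_2$, its state set is $Q$, and $U$ is the structure it describes. A target KB is a solution iff its chase $V$ satisfies $V\equiv_f U$.

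**Example 3.1.** Let the source contain $A_0(a)$ and the inclusions $A_i\sqsubseteq\exists R_i$ and $\exists R_i^-\sqsubseteq A_{i+1}$, with indices modulo 3. Map each $R_i$ to $N$, and $A_0$ to $F$. The target sees an infinite $N$-path from $a$ with $F$ at every third node. The fact $F(a)$ and the inclusion $F\sqsubseteq\exists N.\exists N.\exists N.F$ form a solution.

There is no OWL 2 QL solution, even with nulls. By Corollary A.7 its inclusions would hold on the path, so none of them could derive a new $F$-fact.

**Example 3.2.** Let the source contain $A(a)$, $B(b)$ and
$$A\sqsubseteq\exists R,\qquad \exists R^-\sqsubseteq A,\qquad B\sqsubseteq\exists S^-,\qquad \exists S\sqsubseteq B.$$
Map $R$ and $S$ to $N$. The target sees an infinite $N$-path leaving $a$ and another one ending in $b$. A rule that prolongs the first path far from $a$ would also prolong the second beyond $b$. Theorem 5.2 confirms that there is no frontier-guarded solution.

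## 4 Our contributions

The table shows the complexity of non-emptiness under the assumptions of Section 3.

| Target language (nulls allowed) | OWL 2 QL source and mapping | ELHI source and mapping |
|---|---|---|
| ELHI | ExpTime-complete | 2ExpTime-complete |
| Tree rules, or frontier-guarded rules | ExpTime-complete | 2ExpTime-complete |
| Arbitrary existential rules | undecidable | undecidable |
| First-order logic with equality | always solvable | always solvable |

For OWL 2 QL, membership was shown PSpace-hard in [ABCR13] and ExpTime-complete in [BKRWZ16]. The latter paper also proves that query inseparability of Horn-ALCHI KBs is 2ExpTime-complete. These results decide non-emptiness when there are finitely many candidate KBs, but only semi-decide it for ELHI targets. To our knowledge, decidability was not known for any entry in the first three rows.

The existence of uniform interpolants is decidable for ALC and EL TBoxes [LW11, LSW12]. There the admissible axioms are known in advance: they are the consequences of the source. Here they must first be identified. Ontology fitting [GL26] also synthesizes TBoxes, but from finitely many query examples.

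Our proofs build on several earlier ideas. Cores entered data exchange in [FKP05], and infinite cores are studied in [Bau95]. Core models of Horn KBs over their full signature are constructed in [OOS25]. Hiding symbols makes redundancy non-local and creates components without constants. To handle these components we use maximal types, as in positive model theory [BP07]. The difference between finite and infinite homomorphisms is analyzed in [BKRWZ16, JLMS20, JLM22]. The device of two paths moving side by side appears in the undecidability proof of [JLM22], which compares two given rule sets.

## 5 Computing frontier-guarded solutions

We replace the infinite search space of KBs by a finite list of regular structures. One of them satisfies the rules of every frontier-guarded solution, after a normalization. A solution exists exactly when bounded neighborhoods in that structure determine how its trees continue.

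### 5.1 Candidates

A *labeling* $\Lambda$ assigns a subset of $Q$ to each element of a structure. It is *correct at* $d$ if, for every $s\in\Lambda(d)$:

- $t(s)\subseteq t(d)$, and
- for each $s'\in\mathrm{succ}(s)$, some neighbor $e$ has $r(s')\subseteq r(d,e)$ and $s'\in\Lambda(e)$.

If $s\in\Lambda(d)$, we can map $T_s$ from $d$ onwards by *following* $\Lambda$, for as long as we visit elements where $\Lambda$ is correct. The greatest everywhere correct labeling of a structure $I$ is $D(d)=\{s: T_s\to(I,d)\}$.

For $E\subseteq Q$, give the root of $T_s$ a parent with label $E$, joined to it by the roles $r(s)$. Let $\delta(s,E)$ be the root's label in the greatest labeling that is correct throughout $T_s$. Note that $s\in\delta(s,E)$. The *color* of a neighbor $e$ of $d$ is the pair $(r(d,e),\Lambda(e))$. Colors are ordered by inclusion in both coordinates.

A *tag* is a triple $\lambda=(s,X,E)$ with $s\in Q$ and $X,E\subseteq Q$. It stands for a node with state $s$ and label $X$ whose parent has label $E$. We use $E=\emptyset$ when there is no parent. The parent has color $(r(s)^-,E)$, and each $s'\in\mathrm{succ}(s)$ has color $(r(s'),\delta(s',X))$.

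We *prune* as follows. For each maximal successor color that is not below or equal to the parent's color, keep the first $s'$ of that color, with the *child tag* $(s',\delta(s',X),X)$. Iterating gives a tree $P_\lambda\subseteq T_s$. We prune $U_0$ to $P_0$ in the same way. At a constant $a$ we use $X=D(a)$, and the neighboring constants take the place of the parent.

If $\lambda$ lies on a cycle of the child relation, fix a shortest such cycle. It embeds $P_\lambda$ as a proper subtree of itself. Let $P_\lambda^\infty$ be the union of the resulting ascending chain of copies of $P_\lambda$.

**Definition 5.1.** A *candidate* consists of $Y_0=C_0=P_0$ and at most $|Q|$ pairs $(Y_i,C_i)$, where $Y_i=P_{\lambda_i}$ and $C_i$ is $P_{\lambda_i}$ or $P_{\lambda_i}^\infty$. Let $C$ be the disjoint union of the $C_i$, and let $\mathrm{sub}(w)$ be the subtree at a node $w$ of some $Y_i$.

For $m\ge1$, a node $w$ of depth greater than $m$ in $Y_i$ is *$m$-bad* if, for some $v\in C$,
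$$B_m(w)\to(C,v)\qquad\text{but}\qquad \mathrm{sub}(w)\not\to(C,v).$$
The candidate is *determined* if for some $m$ no node is $m$-bad. It is *complete* if $U\to_f C$.

Every candidate satisfies $C\equiv_f\bigsqcup_i Y_i\to U$. Call an edge *principal* if its set of roles is $\{S: C\models R\sqsubseteq S\}$ for some role $R$.

**Theorem 5.2.** *For an ELHI source and mapping that are jointly consistent, the following are equivalent, with nulls allowed in solutions:*

1. *There is a frontier-guarded solution.*
2. *Some candidate is complete and determined.*
3. *There is a solution with tree rules.*

*There is an ELHI solution iff some complete and determined candidate has only finitely many non-principal edges in its $Y_i$.*

### 5.2 Complexity and guaranteed existence

Candidates have exponential size, so a direct automata construction would cost a further exponential. We avoid this by testing only whether a ball can be extended by one level. That test can be expressed with the original states $Q$.

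**Theorem 5.3.** *For consistent inputs, and with nulls allowed in solutions, non-emptiness for ELHI targets, tree-rule targets and frontier-guarded targets is*

- *ExpTime-complete for OWL 2 QL sources and mappings, and*
- *2ExpTime-complete for ELHI sources and mappings.*

*A solution can be computed whenever one exists.*

The upper bound uses only the presentation $\mathcal G$, so it applies to any KB and signature.

**Corollary 5.4.** *Given a consistent ELHI KB and a signature $\Sigma$, it is 2ExpTime-complete to decide whether some ELHI KB over $\Sigma$, with nulls allowed, has the same certain answers to all UCQs over $\Sigma$.*

The obstruction in Example 3.2 needs edges that point towards the root. Without them, a stabilization argument familiar from finite bases of EL inclusions [BD08] applies.

**Proposition 5.5.** *If $\mathcal K$ is consistent and inverse roles occur in it only on the left-hand sides of concept inclusions, then there is a solution with tree rules and nulls.*

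*Proof.* Every $r(s)$ consists of role names. So whether $T_s^{\le j}\to(U,v)$ holds depends only on $s$, $j$, and the state of $v$ or the constant $v$. The set of pairs for which it holds shrinks with $j$, and the set for $j$ determines the set for $j+1$. It therefore stabilizes at some $m\ge1$. The rules $T_s^{\le m}\to T_s^{\le m+1}$, for the states $s$ with successors, then hold in $U$. Together with the part of $U$ up to depth $m+1$ as ABox, they generate all of $U$. ∎

## 6 Unrestricted targets

**Theorem 6.1.** *Non-emptiness is undecidable for targets with nulls and arbitrary existential rules (without constants or equality). This holds for OWL 2 QL sources and mappings without disjointness axioms.*

The proof decorates the two paths of Example 3.2. Unguarded rules can build a parallel copy of a path and follow it back to $a$. This prolongs the first path safely if some conjunctive query means equality on the first path but allows a shift by one on the second. We arrange that such a query exists when a given machine halts. When the machine does not halt, a product argument excludes every finite rule set. The halting instances have no frontier-guarded solution, so guardedness is a proper restriction.

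Full first-order logic behaves differently, because it can store the hidden states in information that queries cannot see.

**Proposition 6.2.** *If $\mathcal K$ is consistent, some first-order sentence over $\Sigma_2$, with equality and the source constants, has the same certain answers to UCQs over $\Sigma_2$.*

*Proof.* Choose distinct large numbers $n_s$ for the states $s$ that have successors. Duplicate subtrees of $U$ so that every node with such a state has exactly $n_s$ neighbors. The result $U'$ maps to $U$.

Let $\chi_s(x)$ say that $x$ satisfies $t(s)$ and, if $s$ has successors, that $x$ has exactly $n_s$ neighbors. The sentence asserts the facts on constants and $\exists x\,\chi_s(x)$ for each $s$. It also says that each element satisfying $\chi_s$ has, for every $s'\in\mathrm{succ}(s)$, an $r(s')$-neighbor satisfying $\chi_{s'}$, and likewise for each constant. Then $U'$ is a model, and $U$ maps into every model. ∎

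## 7 Conclusions

With nulls in the target, the existence of a universal UCQ-solution is decidable for ELHI and frontier-guarded targets, and its complexity matches that of query inseparability in the source language. For arbitrary existential rules it is undecidable. We have not treated targets without nulls or target TBoxes restricted to OWL 2 QL, and we have not determined the size of smallest solutions. Another natural question is whether regular cores help with UCQ-representations [ABCR13], where one target TBox must serve all source ABoxes.

## A Definitions and Preliminary Results

### A.1 Labelings

Let $\mathcal G'$ be any presentation, with states $Q'$. Define $\delta':Q'\times2^Q\to2^Q$ like $\delta$, using the trees of $\mathcal G'$. Labels remain subsets of $Q$.

**Lemma A.1.** *In trees generated by $\mathcal G'$:*

(a) *$D(c)=\delta'(q,D(u))$ for each child $c$ of $u$ with state $q$.*

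(b) *A labeling that satisfies this equation along all edges is correct at every node that has a parent.*

(c) *The function $\delta'$ and the values of $D$ at constants and roots are computable in time $\mathrm{poly}(|\mathcal G'|)\cdot2^{\mathrm{poly}(|\mathcal G|)}$.*

*Proof.* Unions of correct labelings are correct, and enlarging labels inside a subtree preserves correctness outside it. So a greatest labeling restricts, on each subtree, to the greatest labeling given the parent's label. This proves (a) and (b).

For (c), start with all triples $(q,X,E)$. Repeatedly delete a triple if some $s\in X$ violates $t(s)\subseteq t(q)$, or has a successor $s'$ for which both of the following fail:

- $r(s')\subseteq r(q)^-$ and $s'\in E$;
- $r(s')\subseteq r(q')$ and $s'\in X'$, for some remaining $(q',X',X)$ with $q'\in\mathrm{succ}(q)$.

Then $\delta'(q,E)$ is the union of the sets $X$ for which $(q,X,E)$ remains. The values at constants and roots are greatest fixpoints computed from $\delta'$. ∎

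Write $X(u)$ for the second entry of the tag of a node $u$.

**Lemma A.2.** *At each non-root node $u$ of $P_\lambda$, the labeling $X$ is correct and contains the state of $u$. On $P_0$ it is correct everywhere, and $U_0\to P_0$.*

*Proof.* Before pruning, $X$ is correct at these nodes by Lemma A.1. Each discarded child has its color below that of a retained neighbor, so correctness survives. Following $X$ from the constants gives $U_0\to P_0$. ∎

### A.2 Regular cores

For each sequence of states with $s_i\in\mathrm{succ}(s_{i+1})$, form the rootless tree that is the union of $T_{s_0}\subset T_{s_1}\subset\cdots$. Let $\widehat U$ be the disjoint union of $U$ and all these trees. It is locally finite, and $\widehat U\to_f U$. Nodes $u_n$ *converge* to $u$ if, for every $R$, the pointed balls $B_R(u_n)$ are eventually isomorphic to $B_R(u)$. These definitions and the next lemma apply to any presentation.

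**Lemma A.3.** *Every sequence in $\widehat U$ has a convergent subsequence. A countable structure $V$ satisfies $V\to_f U$ iff $V\to\widehat U$.*

*Proof.* The balls around a node are determined by the sequence of states of the node and its ancestors, including the final constant if there is one. A diagonal argument on these sequences gives the first claim.

For the second, exhaust a component of $V$ by finite connected parts and map these into $U$. Let the images of a base point converge, and apply König's lemma. The converse follows from $\widehat U\to_f U$. ∎

For nodes of $\widehat U$, write $u\preceq v$ if the component of $u$ maps to $\widehat U$ with $u\mapsto v$.

**Lemma A.4.** *There are a retract $Z_0$ of $U_0$, and retracts $Z_1,\dots,Z_l$ of constant-free components of $\widehat U$, with $l\le|Q|$, such that:*

(a) *$U\equiv_f\bigsqcup_i Z_i$, and no $Z_i$ with $i\ge1$ maps finitely into the union of the others.*

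(b) *Every homomorphism $f:Z_i\to\widehat U$ has a homomorphic left inverse, defined on the components that meet its image.*

*Proof.* We first show that every node $u_0$ lies below a $\preceq$-maximal node. Enumerate the finite connected pointed structures as $F_1,F_2,\dots$. Choose $u_n\succeq u_{n-1}$ with $F_n\to(\widehat U,u_n)$ if possible, and put $u_n=u_{n-1}$ otherwise. A limit point $x$ lies above all $u_n$. If $x\preceq y$ and $F_n$ maps to $y$, then $F_n$ maps to $u_n$, hence to $x$. So $y\preceq x$ by König's lemma.

Let $L$ be the component of $x$. Choose an inclusion-minimal induced substructure $Z\subseteq L$ with $(L,x)\to(Z,x)$. Zorn's lemma applies, because the homomorphisms into the members of a chain form nested nonempty closed subsets of a product of finite balls.

Let $g$ be an endomorphism of $(Z,x)$. It preserves the finite balls around $x$, so $g^{n!}$ converges pointwise to an idempotent endomorphism. By minimality this idempotent is onto, hence the identity. Thus $g$ is an automorphism. It follows that $Z$ is a retract of $L$.

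Given $f:Z\to\widehat U$, we have $x\preceq f(x)$, and so $f(x)\preceq x$. This gives a homomorphism $f'$ from the component of $f(x)$ to $Z$ with $f'f(x)=x$. Then $(f'f)^{-1}f'$ is a left inverse of $f$. The same argument, with the constants in place of $x$, yields $Z_0$.

Now choose a maximal node above the root of each $T_s$, and take its retract unless the node lies in $U_0$. The structure $U$ maps into the union of these retracts and $Z_0$. Deleting redundant constant-free retracts one at a time gives (a). ∎

**Lemma A.5.** *$Z_0\cong P_0$. For $i\ge1$, the subtree of $Z_i$ at any node is isomorphic to some $P_\lambda$.*

*Proof.* Take colors with respect to $D$ on $\widehat U$. Homomorphisms do not decrease colors. Conversely, suppose that a child $c$ of $z$ has its color below that of another neighbor $d$. The state of $c$ belongs to $D(c)\subseteq D(d)$. So some endomorphism sends $c$ to $d$ and is the identity outside the subtree of $c$.

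Let $z\in Z_i$. By the retraction, each child of $z$ in $\widehat U$ has its color below that of a neighbor in $Z_i$. No child in $Z_i$ has its color below that of another neighbor in $Z_i$, since the endomorphism above would identify the two, contrary to Lemma A.4(b). Hence, by Lemma A.1(a), the subtree at $z$ arises by pruning, except possibly for the choice among siblings of equal color.

That choice does not affect the isomorphism type. Call $z,z'$ *twins* if $z\preceq z'\preceq z$ and their parents have the same color as seen from them. Siblings of equal color are twins. Twins have the same concept names and the same maximal neighbor colors, so pruning retains the same colors at both.

Let children $c$ of $z$ and $c'$ of $z'$ have the same retained color. A homomorphism with $z\mapsto z'$ sends $c$ to a neighbor of that color. This neighbor is not the parent, so it is $c'$ or a twin sibling of $c'$. Thus $c\preceq c'$, and by symmetry $c$ and $c'$ are twins. Induction on depth gives the isomorphism. ∎

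**Lemma A.6.** *Let $V\equiv_f U$ be countable, let $J\subseteq Z_i$ be finite, and let $m\ge0$. There are a homomorphism $e:J\to V$, and a homomorphism $\rho$ from the $m$-neighborhood of $e(J)$ in $V$ to $Z_i$, such that $\rho e=\mathrm{id}$.*

*Proof.* Take $h:V\to\widehat U$, a node $x\in Z_i$, and homomorphisms $e_n:B_n(x)\to V$. Along a subsequence, $he_n(x)$ converges to a node $u$. Let $\iota_n$ be the corresponding isomorphisms between balls of growing radius. Along a further subsequence, $\iota_nhe_n$ converges pointwise to a homomorphism $f:Z_i\to\widehat U$.

Let $f'$ be a left inverse of $f$. For large $n$, the maps $e=e_n$ and $\rho=f'\iota_nh$ are as required. For $Z_0$, use neighborhoods of the set of constants and omit $\iota_n$. ∎

**Corollary A.7.** *Consider a rule of any solution. If each component of its head contains a frontier variable, the rule holds in every $Z_i$. If $U\to U_0$ and the identity is the only endomorphism of $U_0$, the rule holds in $U_0$ without this restriction.*

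*Proof.* Send a match of the body into the chase by $e$, extend it to the head, and return by $\rho$. In the second case $Z_0=U_0$. Head components without frontier variables are then Boolean queries true in the chase, hence true in $U_0$. ∎

## B Proofs in Section 5

### B.1 Proof of Theorem 5.2

The implication (3)⇒(1) is immediate. For a candidate and $m\ge1$, let $\mathcal T_m$ consist of the tree rules
$$B_m(w)\ \to\ \mathrm{sub}(w)^{\le m+1}$$
for the nodes $w$ of depth greater than $m$. Body and head are renamed to share only $w$. Up to isomorphism there are finitely many such rules.

**Lemma B.1.** *If $I\models\mathcal T_m$ and $w$ has depth greater than $m$, then $B_m(w)\to(I,v)$ implies $\mathrm{sub}(w)\to(I,v)$.*

*Proof.* The rule for $w$ gives $f:\mathrm{sub}(w)^{\le m+1}\to(I,v)$. For a child $c$ of $w$, the ball $B_m(c)$ is a part of $\mathrm{sub}(w)^{\le m+1}$ glued at $w$ to a part of $B_m(w)$. So $B_m(c)\to(I,f(c))$. Send $c$ to $f(c)$ and repeat. ∎

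**Proof of (2)⇒(3).** Suppose that no node is $m$-bad. Take the rules $\mathcal T_m$, and as ABox the parts of the $Y_i$ up to depth $2m+1$. Then $C$ is a model, so the chase $V$ satisfies $V\to C\to_f U$. Lemma B.1, applied at depth $m+1$, maps each $Y_i$ into $V$. Hence $U\to_f C\to_f V$. ∎

For (1)⇒(2), fix a frontier-guarded solution and *normalize* it. Delete the rules that never fire. In the other rules, delete the body components without frontier variables, and move the head components without frontier variables to the ABox. The removed components were entailed, so the certain answers do not change. Call the result $\langle\mathcal T,\mathcal A\rangle$ and its chase $V$. All bodies are now connected, and $Z_i\models\mathcal T$ by Corollary A.7.

The next lemma says that the chase builds each finite tree outwards from one point, using bounded context.

**Lemma B.2.** *There is $m\ge1$ with the following property. Let $J$ be a finite subtree of $Z_i$; for $i=0$, let it be an initial part of the tree at a constant $a$. There is $x_0\in J$, equal to $a$ if $i=0$, such that for all $w\in J$, all $I\models\mathcal T$ and all $v\in I$,*
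$$B_m(w)\to(I,v)\quad\text{implies}\quad (J^w,w)\to(I,v).$$
*Here the ball is taken in $Z_i$, and $J^w$ consists of the nodes of $J$ whose path from $x_0$ passes through $w$.*

*Proof.* Arrange the chase steps in a tree. The root is the ABox, and the parent of a rule application is the step that first produced its guard fact. The *bag* of a step consists of the elements of its head, or of the ABox. Each fact lies in a bag. The steps whose bags contain an element $z$ form a subtree, whose top $\beta(z)$ is the step that created $z$.

Choose $k\ge1$ that bounds the number of variables per rule, and the distance between any two elements of one bag that are connected in $V$. Put $m=3k$, and take $e,\rho$ from Lemma A.6. The steps whose bags meet $e(J)$ form a subtree. Its top creates some $e(x_0)$, and we can take $x_0=a$ if $i=0$. Fix $w$ and $g:B_m(w)\to(I,v)$, and put $y=e(w)$.

A step is a *seed* if it is neither $\beta(y)$ nor an ancestor of $\beta(y)$, and its frontier lies in $B_{2k}(y)$. Let $W$ consist of the seeds and their descendants. Elements created in $W$ are *late*, and the others are *early*. Then $y$ is early, and every fact with a late element is produced in $W$.

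An early element in a bag of $W$ belongs to the frontier of a seed, so it lies in $B_{2k}(y)$. Since bodies are connected, every early element matched by the body of a step in $W$ lies in $B_{3k}(y)$.

Define $f=g\rho$ on the early elements of $B_{3k}(y)$, and extend $f$ along the steps of $W$ in chase order. Each body fact either has only early elements, and is preserved by $g\rho$, or was produced by an earlier step of $W$. So $f$ maps the body into $I$, and $I\models\mathcal T$ provides images for the new elements. We obtain a homomorphism on the union of $B_{3k}(y)$ and the late elements, with $f(y)=v$.

It remains to show that $e(u)$ is in its domain for each $u\in J^w$. Let $\gamma$ be the lowest common ancestor of $\beta(y)$ and $\beta(e(u))$. It lies between $\beta(e(x_0))$ and $\beta(y)$, and also between $\beta(y)$ and $\beta(e(u))$. So its bag contains $e(u_1)$ and $e(u_2)$, for some $u_1$ on the path from $x_0$ to $w$ and some $u_2$ on the path from $w$ to $u$.

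Applying $\rho$ shows that $u_1$ and $u_2$ are at distance at most $k$ in $Z_i$. Their shortest path passes through $w$. Hence the elements of the bag of $\gamma$ that are connected to $y$ lie in $B_{2k}(y)$. If $\gamma=\beta(e(u))$, then $e(u)\in B_{2k}(y)$. Otherwise the child of $\gamma$ towards $\beta(e(u))$ is a seed, and $e(u)$ is late. ∎

**Proof of (1)⇒(2).** *The candidate.* Identify $Z_0$ with $P_0$. For $i\ge1$, call a node of $Z_i$ *full* if $Z_i$ maps finitely into the subtree at that node. Ancestors of full nodes are full. If $Z_i$ has no top node, then by Lemma A.5 one subtree type recurs infinitely often along an ascending path. This type is full and contains copies of itself at unbounded depth. So there are two cases.

- **Finitely many full nodes.** Then $Z_i$ has a top node. Put $Y_i=C_i=Z_i$, which is some $P_\lambda$.
- **Infinitely many full nodes.** Then some subtree $P_\lambda$ of $Z_i$ has infinitely many full nodes. Along a branch of full nodes a tag repeats, so some full tag lies on a cycle. Choose such a tag $\mu$ so that every full tag on a cycle that is reachable from $\mu$ can reach $\mu$. Put $Y_i=P_\mu\subseteq Z_i$ and $C_i=P_\mu^\infty$.

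In both cases $C_i\equiv_f Z_i$, so the candidate is complete. Every ball of $C_i$ is isomorphic to a ball of $Z_i$. Normalized rules are local, so $C\models\mathcal T$.

Take $m$ from Lemma B.2. If $w$ is $m$-bad, then by König's lemma a finite part of $\mathrm{sub}(w)$ already fails to map. Whenever $J$ contains this part, Lemma B.2 with $I=C$ forces $x_0$ to be a proper descendant of $w$. Therefore:

$(\ast)$ *$Y_0$ has no $m$-bad node, and any two $m$-bad nodes of $Y_i$ lie on a common branch.*

For $m'\ge m$, every $m'$-bad node is $m$-bad. We show that each $Y_i$ has no $m'$-bad node when $m'$ is large.

*Finitely many full nodes.* Let $d$ exceed their depths. Some $F=Y_i^{\le d_1}$ maps into none of the subtrees at depth $d$. So every image of $F$ in $Y_i$ contains a node of depth less than $d$. There are finitely many types of $m$-balls. Hence there is $d_2>d_1$ such that the $m$-ball of every node of depth $d_2$ occurs at infinitely many nodes.

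Suppose that an $m$-bad node has depth at least $d_2$, and let $w$ be the node of depth $d_2$ on its branch. Let $J$ contain $F$ and the finite part that witnesses badness. Then $x_0$ lies below $w$, so $J^w$ contains $F$. By Lemma B.2, $(J^w,w)\to(Y_i,v)$ for infinitely many $v$. But $J^w$ is finite and connected, so all these $v$ have bounded depth, a contradiction. Thus no node is $m'$-bad for $m'\ge\max(m,d_2)$.

*Infinitely many full nodes.* The *axis* is the branch of $Y_i$ that repeats the chosen cycle. It extends to a two-way infinite path in $C_i$, along which $C_i$ has a shift automorphism. An $m$-bad node has an $m$-bad copy below every node with tag $\mu$. If a node with tag $\mu$ lies off the axis, then two such copies are incomparable, and $(\ast)$ excludes $m$-bad nodes altogether.

So assume that all nodes with tag $\mu$ lie on the axis. By $(\ast)$, an $m$-bad node is comparable with its copies below arbitrarily deep axis nodes, so it lies on the axis. Moreover, full nodes lie within bounded distance of the axis. Otherwise a full tag would repeat off the axis and, by the choice of $\mu$, lead to a node with tag $\mu$ there.

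By Lemma A.4(a), some finite initial part $F$ of $Y_i$ maps neither into another $C_j$ nor into any of the finitely many types of non-full subtrees. Every image of $F$ in $C$ therefore lies within bounded distance of the axis of $C_i$. Every axis node $w$ has a copy of $F$ within a fixed distance below it.

So, for large $m'$, $B_{m'}(w)\to(C,v)$ confines $v$ to a fixed finite set of orbits of the shift. There are also finitely many types of $\mathrm{sub}(w)$. For each pair of a type and an orbit with $\mathrm{sub}(w)\not\to(C,v)$, the failure occurs at some finite depth. Once $m'$ exceeds all these depths, no axis node is $m'$-bad. ∎

**ELHI targets.** Suppose that the solution is in ELHI, and take the candidate just constructed. In $V$, an edge that does not join two ABox elements is created with one role $R$ and then closed under the role inclusions of $\mathcal T$. These inclusions hold in $C$.

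The map $e$ of Lemma A.6 is injective and preserves the role sets of edges exactly. If $Y_i$ had infinitely many non-principal edges, then for large $J$ one of them would be sent to such an edge of $V$. Its role set would be contained in $\{S:C\models R\sqsubseteq S\}$. It would also contain this set, since the edge lies in $C$ and carries $R$. This is a contradiction.

Conversely, suppose that all edges below some depth are principal. In the proof of (2)⇒(3), use rules only for nodes whose $m$-balls lie below that depth, and enlarge the ABox accordingly. Add all role inclusions true in $C$, and replace the role set of each edge in a rule by its generating role. The result is an ELHI solution. ∎

### B.2 Proof of Theorem 5.3: upper bound

We give an algorithm that runs in time $2^{\mathrm{poly}(|\mathcal G|)}$. By Fact 2.1(a) this suffices. There are $2^{O(|Q|^2)}$ candidates, and we test each one. After re-rooting each $P_\lambda^\infty$ on its axis, $C$ has a presentation $\mathcal G'$ of size $2^{\mathrm{poly}(|\mathcal G|)}$ and branching degree $\mathrm{poly}(|\mathcal G|)$. The condition on principal edges is a finite graph test.

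**Completeness.** By Lemmas A.2 and A.3, the candidate is complete iff every $s\in Q$ belongs to $D(v)$ for some $v\in\widehat C$. Consider the graph with edges $(q,X)\to(q',\delta'(q',X))$ for $q'\in\mathrm{succ}(q)$. By Lemma A.1, the condition holds for $s$ iff $s$ occurs in the label of a constant or root, of a vertex reachable from these, or of a vertex with an infinite backward path.

**Determinedness.** Say that $v\in C$ *accepts* the tag $\lambda=(s,X,E)$ if there is a labeling $\Lambda$ of $C$ such that:

- $\Lambda$ is correct throughout $C$ once $v$ is given an extra neighbor of color $(r(s)^-,E)$;
- for each state $s'$ retained at $\lambda$, some neighbor $d\in C$ of $v$ has $r(s')\subseteq r(v,d)$ and $s'\in\Lambda(d)$.

**Lemma B.3.** *A candidate is determined iff the following holds:*

$(\star)$ *There is $m\ge1$ such that, whenever $w$ has depth greater than $m$ and $B_m(w)\to(C,v)$, the node $v$ accepts the tag of $w$.*

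*Proof.* Given $f:\mathrm{sub}(w)\to(C,v)$, put $\Lambda(d)=\bigcup_{f(u)=d}X(u)$. By Lemma A.2 this labeling witnesses acceptance, with the extra neighbor standing for the parent $p$ of $w$.

Conversely, assume $(\star)$. By Lemma B.1 it suffices to show $C\models\mathcal T_m$. Let $g:B_m(w)\to(C,v)$, and let $\Lambda$ witness acceptance. Map $\mathrm{sub}(w)^{\le m+1}$ by sending $w$ to $v$, sending its children to the neighbors $d$, and then following $\Lambda$.

Suppose that a node $u$ is sent to the extra neighbor. Then $u$ lies at least two levels below $w$, so at most $m-1$ levels remain below $u$. Its state belongs to $X(p)$. Following $X$ from $p$ maps $u$ and these levels into $B_m(w)$. Composing with $g$ maps them into $C$, with $u$ at the neighbor $g(p)$ of $v$. ∎

The *address* of a node of $C$ lists its constant or component and the states on the path to it. For each tag $\lambda$, we construct a nondeterministic word automaton $\mathcal N_\lambda$ for the addresses of the nodes that do not accept $\lambda$.

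Encode $C$ as a tree with a marked node $v$. Acceptance is checked by a two-way alternating parity automaton with $\mathrm{poly}(|\mathcal G|)$ states. It walks to $v$ and then verifies the correctness conditions, keeping a state of $Q$ and, for moves between constants, a constant. Its complement has an equivalent nondeterministic parity tree automaton with exponentially many states and polynomially many priorities [Var98].

The automaton $\mathcal N_\lambda$ guesses a run of this tree automaton along the path to $v$. Whether an unmarked regular subtree is accepted from a given state is a parity game of exponential size with polynomially many priorities. So $\mathcal N_\lambda$ is computable in time $2^{\mathrm{poly}(|\mathcal G|)}$. We delete its unreachable states.

A *witness* for $\lambda$ consists of:

1. tags $\lambda_0=\lambda,\lambda_1,\dots$ occurring in the $Y_i$, each a child tag of the next, with states $s_0,s_1,\dots$;
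2. an infinite path of $\mathcal N_\lambda$, followed backwards from a final state, which spells the states of a node $v_0$ and of its ancestors in a rootless tree $L\subseteq\widehat C$;
3. a labeling $\Lambda$ of $L$ that satisfies the equations of Lemma A.1(a);
4. a walk $v_0,v_1,\dots$ in $L$ with $s_j\in\Lambda(v_j)$ and $r(s_j)^-\subseteq r(v_j,v_{j+1})$.

**Lemma B.4.** *Condition $(\star)$ fails iff some tag has a witness.*

*Proof.* For a sequence as in item 1, let $Y^*$ be the union of $P_{\lambda_0}\subset P_{\lambda_1}\subset\cdots$, and let $w_j$ be the root of $P_{\lambda_j}$.

Given a witness, $\Lambda$ is correct on $L$, so $T_{s_j}\to(L,v_j)$. Send $w_j$ to $v_j$ and use these maps on the side branches. This gives $(Y^*,w_0)\to(L,v_0)$. For each $m$, the ball $B_m(w_0)$ occurs at a node with tag $\lambda$ and depth greater than $m$. Since all states of $\mathcal N_\lambda$ are reachable, $B_m(v_0)$ occurs at a node of $C$ that does not accept $\lambda$. So $(\star)$ fails.

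Conversely, take a counterexample $(w^m,v^m)$ for each $m$, and pass to a subsequence in which all $w^m$ have the same tag $\lambda$. No node $v$ equals $v^m$ infinitely often, since König's lemma would then give $P_\lambda\to(C,v)$ and hence acceptance. So the depths of the $v^m$ tend to infinity.

Along a further subsequence, the tags above $w^m$ converge, and so do the accepting runs of $\mathcal N_\lambda$, read backwards. This gives items 1 and 2, and König's lemma gives $(Y^*,w_0)\to(L,v_0)$. Let $v_j$ be the image of $w_j$. By Lemma A.2, $X$ is correct throughout $Y^*$ and $s_j\in X(w_j)$. Hence $T_{s_j}\to(L,v_j)$, and $\Lambda=D$ completes the witness. ∎

Witnesses correspond to the infinite runs of a pushdown system of size $2^{\mathrm{poly}(|\mathcal G|)}$. Its stack holds the states and labels on the path to $v_j$ from the highest ancestor guessed so far. Its control holds $\lambda_j$ and the state of $\mathcal N_\lambda$ at that ancestor.

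A move guesses $\lambda_{j+1}$, goes to a neighbor, and checks item 4. Going to a child pushes its state and the label given by $\delta'$. Going to the parent pops. If only one symbol is left, going to the parent instead replaces it by a guessed parent that is consistent with $\delta'$ and $\mathcal N_\lambda$. We allow only guesses, including the initial one, from which guessing ancestors can continue forever. This is a finite graph condition.

The existence of an infinite run of a pushdown system is decidable in polynomial time [BEM97]. This proves the upper bound.

To compute a solution, take a successful candidate and search for $m$ with $C\models\mathcal T_m$. Each test is effective, because $C$ has a finite computable set of ball types of each radius. Then use the constructions of Section B.1. ∎

### B.3 Proof of Theorem 5.3: lower bound

We reduce from Fact 2.1(b). Let $\mathcal K^1,\mathcal K^2,\Sigma$ be given. Replace each concept name $A$ in $\Sigma$ by a fresh role $R_A$, and add $A\sqsubseteq\exists R_A$ to both KBs. This preserves the answer, and $\Sigma$ now contains only roles. Role facts between constants are computable in polynomial time. If $U^2$ has one that $U^1$ lacks, output Example 3.2.

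Otherwise, the source consists of copies of $\mathcal K^1$ and $\mathcal K^2$ with disjoint signatures and shared constants. Further OWL 2 QL axioms and facts ensure the following:

- All these constants, and all elements generated by the first copy, satisfy $\mathit{Good}$ and start an infinite $N_1$-path of $\mathit{Good}$ elements.
- Every element generated by the second copy starts an infinite $N_2$-path.
- An infinite $N_3$-path ends in a fresh constant $b$, which has no other edges.

The mapping sends both copies of $\Sigma$ to $\Sigma$, and $N_1,N_2,N_3$ to $N$. It also sends every source symbol to its own fresh target symbol, except for $N_2$ and the symbols of the second copy.

If $U^2\to_f U^1$, then the second copy with its paths maps finitely into the first copy with its paths. The rest of the source and mapping, written in the fresh target symbols, is a solution in the source language.

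Conversely, suppose that there is a frontier-guarded solution, and take a complete and determined candidate. Assume that some $Y_i$ has a node that is incident to a $\Sigma$-edge and is not $\mathit{Good}$. This node is generated by the second copy. Pruning retains an infinite unlabeled $N$-path below it, since no other neighbor offers the role $N$. It likewise retains the path into $b$. Deep balls on the first path map into the second path, but their infinite subtrees do not. So there are $m$-bad nodes for every $m$, a contradiction.

Hence all $\Sigma$-edges of $C$ join $\mathit{Good}$ nodes. Now $U^2\to_f C\to_f U$, and the $\Sigma$-edges between $\mathit{Good}$ nodes of $U$ are those of $U^1$. So $U^2\to_f U^1$. ∎

## C Proof of Theorem 6.1

### C.1 Two trees

We reduce from the halting problem for deterministic two-stack machines started on empty stacks, in which each step accesses one stack. We may assume that every step pushes or pops exactly one symbol on each stack, and pushes on at least one. To achieve this, push a dummy symbol on the idle stack, and pop exposed dummies before reading a stack. The halting step pushes a symbol $\#$ on both stacks, and no instruction applies when a top symbol is $\#$.

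The control state can be stored in the stacks. Every symbol additionally carries a state and a bit. The current state is that of the first top symbol if the two top bits agree, and that of the second otherwise. An instruction reads the top two symbols of each stack, so it knows both new tops. It sets the bit of a pushed symbol so that this symbol's state becomes current. The bottom symbols carry the initial state and are never popped.

For $j=1,2$, let $H_j$ be the tree of all contents of stack $j$. Each instruction $\iota$ is a role. It leads from $u$ to the result of the $j$-th operation of $\iota$, whenever $u$ satisfies the condition of $\iota$ on stack $j$. Contents with top symbol $\#$ satisfy $\mathit{Halt}$. The last three symbols serve as the state in a presentation of $H_j$.

The edges of the direct product $H_1\times H_2$ are exactly the machine steps. Each pair has at most one successor, so connected pairs have a common forward iterate. Pairs satisfying $\mathit{Halt}$ have no successor. Therefore:

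$(\dagger)$ *The component of the two roots in $H_1\times H_2$ contains a $\mathit{Halt}$ node iff the machine halts.*

Let $H_0$ consist of a root and one child, joined in both directions by all instruction roles, with no $\mathit{Halt}$ node.

To *attach* $H_j$ to a node, add a $G$-edge to the root of a fresh copy. In addition, each state of each $H_j$ has a private role. It is placed on every edge entering a node of that state, including the attaching edge. An OWL 2 QL TBox $\mathcal T_H$ over these symbols generates each attached tree from the private role of its root.

### C.2 The instance

For an interval $I\subseteq\mathbb Z$, the *chain* $K_I$ is built as follows.

- For $i\in I$, there are nodes $x_i,z_i$ with $\mathit{Node}(x_i)$ and $S(x_i,z_i)$. The tree $H_1$ is attached to $z_i$.
- For $i,i+1\in I$, there is a node $y_i$ with $N(x_i,y_i)$, $N(y_i,x_{i+1})$, $S(x_i,y_i)$ and $S(x_{i+1},y_i)$. The tree $H_0$ is attached to $y_i$.

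The nodes $x_i,y_i,z_i$ and their attached trees have *position* $i$.

Let $K$ be $K_{[0,\infty)}$, with $x_0=a$ and $\mathit{Start}(a)$. Let $K^-=K_{(-\infty,0]}$. Obtain $K^+$ from $K^-$ by setting $x_0=b$, labeling every $x_i$ with $\mathit{Back}$, and also attaching $H_2$ to every $y_i$. Put $U_0=K\sqcup K^+$.

This forest has a presentation, so it arises from an OWL 2 QL source and mapping. Use a source role $R_s$ for each state, with $\exists R_s^-\sqsubseteq\exists R_{s'}$ for $s'\in\mathrm{succ}(s)$, and start the trees at $a$ and $b$ by two concept names. Map $R_s$ to the roles in $r(s)$ and $\exists R_s^-$ to the concept names in $t(s)$, and map the two concept names to the labels of $a$ and $b$. Then $U$ is homomorphically equivalent to $U_0$.

An endomorphism of $U_0$ fixes $a$ and $b$. Since $N$ is a partial injection, it fixes all $x_i$ and $y_i$. The private roles then force it to fix everything else. By Corollary A.7, the rules of every solution hold in $U_0$.

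### C.3 If the machine halts, there is a solution

Let $\mathit{Run}(h)$ say that the instruction sequence of the halting computation labels a path from $h$ to a $\mathit{Halt}$ node. It holds at the roots of $H_1$ and $H_2$, but not at the root of $H_0$. Define
$$\mathit{Near}(x,x')=\exists y,h\,\big(S(x,y)\wedge S(x',y)\wedge G(y,h)\wedge\mathit{Run}(h)\big).$$
In $K$, this relates $x_i$ only to itself. In $K^+$, it relates $x_i$ to $x_j$ iff $|i-j|\le1$.

Let $\mathit{Step}(x,x')$ be the conjunctive query describing one link of a chain: the two $\mathit{Node}$ atoms, the four atoms on the midpoint, and the private role attaching $H_0$. In $U_0$, it relates exactly $x_i$ to $x_{i+1}$.

The ABox contains the facts about $a$ and $b$. The rules are $\mathcal T_H$, a rule giving each $\mathit{Node}$ element its neighbor carrying $H_1$, and a rule giving each $\mathit{Back}$ element a preceding link of $K^+$. We add three more rules, in which the existential variables of body abbreviations become body variables:

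1. $\mathit{Node}(x)\to\exists x',x''\,(\mathit{Near}(x,x')\wedge\mathit{Step}(x',x''))$
2. $\mathit{Step}(u,x)\wedge\mathit{Near}(x,x')\to\exists u'\,(\mathit{Step}(u',x')\wedge\mathit{Near}(u,u'))$
3. $\mathit{Start}(x)\wedge\mathit{Near}(x,x')\wedge\mathit{Step}(x',x'')\to\mathit{Step}(x,x'')$

These hold in $K$, because $\mathit{Near}$ is equality there. In $K^+$, take for $x'$ in rule 1 the predecessor of $x$, and for $u'$ in rule 2 the predecessor of $x'$. Rule 3 does not apply there. So $U_0$ is a model.

In any model, let $a=u_0,\dots,u_n$ be a $\mathit{Step}$-path. Rule 1 gives $u_n'$ near $u_n$, with a successor $u_{n+1}'$. Rule 2 extends this backwards to a path $u_0',\dots,u_{n+1}'$ with $\mathit{Near}(u_j,u_j')$ for $j\le n$. Rule 3 gives $\mathit{Step}(a,u_1')$, and hence a path of length $n+1$ from $a$. Together with the other rules, this shows that every finite part of $U_0$ maps into every model. So the KB is a solution.

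There is no frontier-guarded solution. Every candidate has $Y_0=U_0$, and for each $m$ the deep nodes $x_i$ of $K$ are $m$-bad, because their balls map into $K^+$.

### C.4 If the machine does not halt, there is no solution

Ignore constants, and let $\Pi$ be the union of those components of $K\times K^+$ that contain a pair with second coordinate in $K^-$.

**Lemma C.1.** *There is a homomorphism $\pi:\Pi\to K^-$ that preserves the position of the second coordinate and satisfies $\pi(d,e)=e$ for $e\in K^-$.*

*Proof.* The label $\mathit{Back}$ does not occur in $K$, so the second projection is a homomorphism on the pairs with $e\in K^-$.

Consider the pairs of $\Pi$ with $e$ in the copy of $H_2$ at $y_i$. The private roles of $H_2$ do not occur in $K$. So these pairs are reached from the rest only by a $G$-edge into a pair of roots, followed by instruction edges. They form copies of the root components of $H_0\times H_2$ and $H_1\times H_2$. The first contains no $\mathit{Halt}$ node by the definition of $H_0$, and the second contains none by $(\dagger)$. Send each such pair to the root or the child of the copy of $H_0$ at $y_i$, according to whether $e$ has even or odd depth in $H_2$. ∎

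Suppose that $\langle\mathcal T,\mathcal A\rangle$ is a solution, with at most $k\ge1$ variables per rule. Then $U_0\models\mathcal T$. Let $M_n=K_{[0,n]}\sqcup K^+\subseteq U_0$, keeping $\mathit{Start}(a)$. We show that $M_n$ is a model for large $n$. The ABox maps into $U_0$, hence into $M_n$ for large $n$.

Let $\alpha$ match a rule body in $M_n$. For $n$ large in terms of $k$, there is $j$ with $k<j<n-k$ such that no value of $\alpha$ in the first chain has its position in $[j-k,j+k]$. Call the values in the first chain beyond this gap *far*.

Let $\alpha'$ agree with $\alpha$, except that the far values are moved to $K^+$ by subtracting $n$ from their positions. No atom joins a far value to a value that is not far, so $\alpha'$ also matches the body in $U_0$. Extend $\alpha$ and $\alpha'$ to matches $\beta$ and $\beta'$ of the head in $U_0$. We satisfy each connected component of the head in $M_n$ separately.

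- If it has no frontier variable, it is one of finitely many Boolean queries true in $U_0$. These hold in $M_n$ for large $n$.
- If it has a frontier value that is not far, then $\beta$ maps it into $K^+$ or to positions below $j$. This image lies in $M_n$.
- Otherwise it has frontier values and all of them are far. Then $(\beta,\beta')$ maps it into $\Pi$, with second coordinates at positions above $j-n$. Apply $\pi$ and add $n$ to the positions. This maps it into $K_{[0,n]}$ and agrees with $\alpha$ on the frontier.

So $M_n$ is a model of the supposed solution. It has no $N$-path of length $2n+1$ from $a$, whereas $U_0$ has one. This contradiction completes the reduction. ∎
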